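# Deciding Guard-Independent Polynomial Proofs of Unrealizability for Affine Programs with Loops and Infinitely Many Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synthesis problem is *unrealizable* when no program of its grammar meets its specification. Unrealizability logic can prove such facts even when the programs contain loops and no finite set of examples suffices. It does not say how to find the assertions that such a proof needs.

We give an algorithm that finds these assertions for a class of algebraic proofs, or reports that none exists. The search space is any regular tree grammar of programs with affine assignments, branches, and nested loops. The specification consists of finitely many, possibly infinite, families of input-output examples, each given by its irreducible Zariski closure. The proofs ignore guards, and assert that the examples fall into finitely many classes on which a polynomial equation holds. No bound is assumed on the degree, the number of classes, or the number of examples that the equation relates. The main step is a flattening theorem for affine programs whose bounds depend only on the number of variables. The problem becomes undecidable if variables may be multiplied, or if the grammar can repeat a statement exactly twice.

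## 1 Introduction

To show that a synthesis problem has no solution, one must reason about every program of a grammar at once. Kim, D'Antoni, and Reps [13] introduced *unrealizability logic* for this purpose. Its assertions describe *vector-states*, which record the runs of one program on many examples. This lets the logic handle two things that defeat the encoding of a grammar as a nondeterministic program: loops, and infinitely many examples.

**Example 1.1.** Suppose that every $(x,y)\in\mathbb Z^2$ must be mapped to $(0,0)$, using the following grammar. Guards $B$ are Boolean combinations of comparisons with constants.

```
Start → if B then Start else Start | while B do S
S     → S; S | x := x + Num | y := y + Num
Num   → 0 | Num + 1 | Num − 1
```

Every finite set of examples can be satisfied, by testing for each input and subtracting it. The full problem is unrealizable. A program has finitely many loops, and each moves the state in one fixed direction. Two runs $(x_1,y_1)\mapsto(x_1',y_1')$ and $(x_2,y_2)\mapsto(x_2',y_2')$ through the same loop therefore satisfy
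$$(x_1'-x_1)(y_2'-y_2)-(x_2'-x_2)(y_1'-y_1)=0. \tag{1}$$
A solution would thus cover $\mathbb Z^2$ by finitely many lines.

We call a polynomial such as (1) a *certificate*. Existing tools do not discover arguments of this kind. Nay [11] decides unrealizability for conditional linear expressions on finitely many examples. Wuldo [19] builds proofs over infinite vector-states from summaries that the user supplies. We prove the following.

> For grammars of affine programs with arbitrary branching and looping, and given families of examples, it is decidable whether a guard-independent certificate exists. If one exists, it can be computed.

The algorithm is complete for this class of proofs. It does not decide unrealizability itself, which is undecidable already for loop-free affine programs on one example [13].

*Contributions.*

- An assertion language of piecewise polynomial equations on infinite vector-states (§3).
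- Algorithms that compute all guard-independent assertions of a given width, and decide whether a certificate of any width exists. The width that is needed does not depend on the grammar (§4).
- A uniform flattening theorem. Up to Zariski closure, every run of an affine program belongs to a scheme with boundedly many loops that mentions each instruction boundedly often (§4.1).
- Undecidability of two small extensions (§4.2).

§5 describes the reach of certificates, §6 covers earlier work, and §7 concludes. Appendix A contains the full proofs.

## 2 Motivating Examples

### 2.1 Challenge 1: Infinitely Many Examples

**Example 2.1.** Kim et al. [13, §5.1] consider programs that make finitely many tests on $y$ and then assign a constant to $x$. The goal is to set $x$ to $y$. Their proof uses a hand-written invariant saying that only finitely many examples are correct.

The same argument has the form of Example 1.1. The examples fall into finitely many classes, and within a class $x_1'-x_2'=0$. The desired outputs admit no such partition.

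The number of classes depends on the program, which is why these assertions can succeed where every finite set of examples fails. Both examples relate two runs. In general an equation may relate any number of runs, so an algorithm has to know when to stop.

### 2.2 Challenge 2: A Loop Body Is Chosen Once

Equation (1) holds because every iteration executes the same body. It would fail if the body were drawn from `S` afresh each time. To keep this correlation, one must track the body on all the states that it meets. Kim et al. [14] prove that every exact compositional semantics for sets of programs has to track unboundedly many executions.

Our flattening theorem shows that, for polynomial assertions about affine programs, boundedly many executions of each subprogram suffice. All remaining repetition can be postponed to boundedly many matrix powers, taken once at the end.

### 2.3 Why Not Existing Invariant Generators?

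The strongest polynomial invariants of one affine program are computable [9]. A grammar, however, has infinitely many programs, and their traces need not form a context-free language. A single loop whose body ranges over $a^ib$ produces the traces $(a^ib)^l$. Such copying is typical of indexed languages, for which Zariski closures cannot be computed [1].

The difficulty is real. A construct that runs its body exactly twice makes our problem undecidable (Theorem 4.8). The proof must use the fact that a loop with an ignored guard can run *any* number of times.

## 3 Piecewise Polynomial Certificates

### 3.1 Preliminary Definitions

An *affine grammar* $G$ is a regular tree grammar whose productions, up to the names of nonterminals, are among

```
S ::= x := E | S; S | if B then S else S | while B do S
E ::= c | x | E + E | E − E | E · E
```

Here $c$ is a rational constant. In every product, one operand generates only variable-free expressions. Guards $B$ are arbitrary tests without side effects. We assume that chain productions and unproductive nonterminals have been removed.

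Let there be $n$ variables, and put $d=n+1$. We write a state $x\in\mathbb Q^n$ as the row vector $(x,1)$, so an assignment is a rational $d\times d$ matrix.

The *graph* of a program has an entry and an exit vertex for each substatement. An assignment is one edge, labeled by its matrix. All other edges carry the identity:

- A sequence links its entry, its two parts, and its exit in series.
- A conditional links its two parts in parallel.
- A loop has edges from its entry to the body, from the body back to its entry, and from its entry to its exit.

Exactly one edge enters, and one leaves, the graph of a proper substatement. For a path $\pi$, let $M(\pi)$ be the product of its labels.

Some variables are designated as outputs. The *observation* $\mathrm{obs}(x,M)\in\mathbb Q^\nu$ consists of the input $x$ and the output coordinates of $(x,1)M$.

*Closure* always means Zariski closure over $\mathbb C$. To *compute* a closed set is to compute rational generators of its ideal. Unions, products, closures of polynomial images, and inclusion tests are effective.

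**Definition 3.1 (Synthesis Problem).** A problem consists of an affine grammar $G$ and nonempty *families* $\mathit{Ex}_1,\dots,\mathit{Ex}_m\subseteq\mathbb Q^\nu$ of input-output examples. The closure $\Sigma_j$ of each $\mathit{Ex}_j$ is irreducible. Algorithms receive $G$ and the $\Sigma_j$. The problem is *realizable* if some $s\in L(G)$ terminates with the stated output on every example.

Every set of examples is a finite union of such families. A single example is a family, and so is the graph of a polynomial function on $\mathbb Z^n$. A Presburger-definable set of examples is effectively a finite union of linear sets, each of which is a family with an affine subspace as its closure.

### 3.2 Assertions and Certificates

We index vector-states by $I=I_1\sqcup\dots\sqcup I_m$, where $I_j$ lists each example of $\mathit{Ex}_j$ infinitely often. This repetition does not affect realizability. Assertions speak about vectors $(z_i)_{i\in I}$ of observations. The *desired vector* consists of the examples themselves.

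**Definition 3.2 (Assertion).** Let $p$ be a rational polynomial in $mk$ observations. We call $k$ its *width*. The assertion $\Phi_p$ says that each $I_j$ has a partition into finitely many classes such that
$$p\big((z_{i_{jl}})_{j\le m,\ l\le k}\big)=0$$
whenever, for each $j$, the indices $i_{j1},\dots,i_{jk}$ lie in one class of $I_j$.

**Definition 3.3 (Certificate).** $\Phi_p$ is *path-valid* if it holds of $(\mathrm{obs}(x_i,M(\pi_i)))_{i\in I}$ for every $s\in L(G)$ and every choice of entry-to-exit paths $\pi_i$ of $s$. Here $x_i$ is the input of example $i$. The polynomial $p$ is a *certificate* if $\Phi_p$ is path-valid and false of the desired vector.

This is the sense in which guards are ignored. Different examples may take different paths, but all of them run the same program.

### 3.3 Patterns and Tiles

Fix $N=N(d)\ge d$ divisible by every integer $u$ with $\varphi(u)\le d!$, where $\varphi$ is Euler's function. Consider any directed graph whose edges carry rational $d\times d$ matrices.

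**Definition 3.4 (Pattern).** Every path is a pattern. Patterns with matching endpoints can be concatenated. If $\sigma$ leads from a vertex to itself, then so does the *star* $\sigma^\sharp$.

An *instance* of a pattern is the path obtained by choosing an integer $l\ge1$ for each star and repeating its body $Nl$ times. The *tile* $T(\sigma)$ is the closure of the set of matrices of instances. The *load* of $\sigma$ is the largest number of occurrences of one edge in the expression $\sigma$.

The brackets of a pattern with $c$ stars cut it into $2c+1$ possibly empty paths. We call the arrangement of brackets its *shape*, and the matrices of these paths its *parameters*.

## 4 Soundness, Decidability, and Other Results

**Theorem 4.1 (Soundness).** *A problem that has a certificate is unrealizable.*

*Proof.* The runs of a solution would be paths that produce the desired vector. ∎

In the terms of [13], $\Phi_p$ is a valid postcondition of $L(G)$ that implies the negated specification. Our main results apply to all problems of Definition 3.1.

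**Theorem 4.2 (Strongest Assertions).** *Given a problem and a width $k$, one can compute an ideal $J_k$ such that $\Phi_p$ is path-valid exactly when $p\in J_k$.*

**Theorem 4.3 (Decidability).** *There is a computable function $\kappa$ such that a problem with $n$ variables and $m$ families has a certificate if and only if it has one of width $\kappa(n)m+1$. Hence the existence of a certificate is decidable, and one can be computed when it exists.*

### 4.1 An Outline of the Proof

The first step concerns one program at a time. Because its bound does not depend on the program, it applies to a whole grammar.

**Theorem 4.4 (Uniform Flattening).** *There is a computable $C=C(d)$ with the following property. For every path $\pi$ in a graph labeled by rational $d\times d$ matrices, there is a pattern $\sigma$ with the same endpoints such that $M(\pi)\in T(\sigma)$. It uses only edges of $\pi$, has at most $C$ stars, and has load at most $C$.*

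Call a pattern *small* if it meets these two bounds. For an entry-to-exit pattern $\sigma$, let $R_j(\sigma)$ be the set of observations of its instances on the inputs of $\mathit{Ex}_j$. Define
$$W_k=\overline{\bigcup R_1(\sigma_1)^k\times\dots\times R_m(\sigma_m)^k},$$
where the union is over all $s\in L(G)$ and all entry-to-exit patterns $\sigma_1,\dots,\sigma_m$ of $s$. Tiles are irreducible, so the partitions in Definition 3.2 can be eliminated.

**Lemma 4.5.** *$\Phi_p$ is path-valid iff $p$ vanishes on $W_k$. It holds of the desired vector iff $p$ vanishes on $\prod_j\Sigma_j^k$. Restricting the union to small patterns does not change $W_k$.*

Small patterns enter each substatement boundedly often. Their parameters can therefore be assembled along the grammar.

**Lemma 4.6.** *Let $\tau$ be an $m$-tuple of shapes. Consider $m$-tuples of entry-to-exit patterns of shape $\tau$ in a common program of $L(G)$. One can compute the closure $P_\tau$ of a set of parameters of such tuples that includes the parameters of all tuples of small patterns.*

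Taking powers of these parameters yields $W_k$. The last ingredient bounds $k$ by the number of parameters.

**Lemma 4.7 (Width).** *Let $P$ be a closed set of dimension at most $t$, and let $F_1,\dots,F_m$ be nonempty sets of polynomial maps $P\to\mathbb C^\nu$. Let $V_k$ be the closure of*
$$\{(f_{jl}(u))_{j\le m,\ l\le k}: u\in P,\ f_{jl}\in F_j\}.$$
*If the $\Sigma_j$ are irreducible and $\prod_j\Sigma_j^{t+1}\subseteq V_{t+1}$, then $\prod_j\Sigma_j^k\subseteq V_k$ for every $k$.*

### 4.2 Undecidable Extensions

**Theorem 4.8.** *The existence of a certificate is undecidable, even for one example and without branches or while loops, if affine grammars are extended with either*

1. *products of variables, or*
2. *a construct `twice s` that means `s; s`.*

The first part adapts a reduction of Hrushovski et al. [9]. The second simulates multiplication by commutators of affine programs.

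## 5 The Power of Certificates

*Ordinary polynomial proofs.* Suppose that an equation $p=0$, with each argument universally quantified over a family, holds on all paths of all programs and fails on the desired vector. Then $\Phi_p$ is path-valid with one class per family, and $p$ is a certificate by Lemma 4.5. One run of the algorithm thus covers all such proofs, of every degree and width. Examples 1.1 and 2.1 show that certificates go further, since no finite set of examples refutes either problem.

*Properties of a whole language.* The ideal $J_k$ depends only on the inputs of the families. Let every family range over all inputs. Then $J_1$ consists of all polynomial relations among $m$ runs of a common program, valid throughout $L(G)$ when guards are ignored. Theorem 4.2 therefore computes the strongest polynomial $m$-run hyperproperty of the grammar.

*What certificates miss.* The grammar `x := x + 2·Num` cannot compute $x+1$, but there is no certificate for this. A polynomial that vanishes for every integer value of `Num` also vanishes at $1/2$. Arguments that rely on congruences, inequalities, or guards need other assertions. The division of the examples into families is also part of the input, and the algorithm does not search over divisions.

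## 6 Related and Future Work

*Unrealizability.* Nope [10] and Nay [11] work with finitely many examples. Caulfield et al. [3] and Krogmeier et al. [15] identify decidable synthesis problems over finite domains or uninterpreted functions. Unrealizability logic [13] is the source of our setting, including infinite vector-states and the observation that loop bodies must stay fixed. Wuldo [19] automates the structure of proofs, and can sometimes synthesize summaries over finite vector-states. The lower bound of [14] concerns exact semantics, so it is consistent with Theorem 4.4.

*Algebraic invariants.* Ignoring guards is the standard abstraction in precise affine analysis, going back to Karr [12]. Müller-Olm and Seidl [18] treat recursive programs and invariants of bounded degree. Closures are computable for finitely generated matrix groups [5], semigroups [9], and one-counter languages [1].

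We use the exterior-power method of [9], which is close to Okniński's structure theory [21]. Lemma A.3 is related to the dimension-dependent bounds of Nosan et al. [20], and patterns resemble linear path schemes [17]. The feature of Theorem 4.4 that we need is that its bounds are independent of both the graph and the matrix entries.

Lemma A.5 computes closures for multilinear systems, by an iteration in the spirit of Newtonian program analysis [7]. It covers context-free sets of matrices, a case that [1] lists as open, so we include a proof. It serves here as a tool and does not itself address fixed loop bodies or unbounded width.

*Future work.* We give no useful complexity bound, and the constant $C(d)$ produced by our proof is very large. It would be valuable to find efficient fragments and to combine certificates with congruences.

## 7 Conclusion

Loops and infinite example sets are the two features that motivated unrealizability logic. For affine programs and guard-independent piecewise polynomial assertions, proof search is decidable in the presence of both. The number of executions that a proof must relate is bounded by the numbers of variables and families alone.

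## References

1. R. Ait El Manssour, M. Naraghi, M. Shirmohammadi, J. Worrell. Algebraic closure of matrix sets recognized by 1-VASS. arXiv:2507.09373.
2. A. Borel, J.-P. Serre. Théorèmes de finitude en cohomologie galoisienne. *Comment. Math. Helv.* 39, 1964.
3. B. Caulfield, M. Rabe, S. Seshia, S. Tripakis. What's decidable about syntax-guided synthesis? arXiv:1510.08393.
4. C. Curtis, I. Reiner. *Representation Theory of Finite Groups and Associative Algebras.* 1962.
5. H. Derksen, E. Jeandel, P. Koiran. Quantum automata and algebraic groups. *J. Symbolic Comput.* 39, 2005.
6. C. Dufourd, A. Finkel, Ph. Schnoebelen. Reset nets between decidability and undecidability. ICALP 1998.
7. J. Esparza, S. Kiefer, M. Luttenberger. Newtonian program analysis. *J. ACM* 57, 2010.
8. A. Grothendieck. Les schémas de Hilbert. Séminaire Bourbaki 221, 1961.
9. E. Hrushovski, J. Ouaknine, A. Pouly, J. Worrell. Polynomial invariants for affine programs. LICS 2018. Extended as: On strongest algebraic program invariants, *J. ACM* 70, 2023.
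10. Q. Hu, J. Breck, J. Cyphert, L. D'Antoni, T. Reps. Proving unrealizability for syntax-guided synthesis. CAV 2019.
11. Q. Hu, J. Cyphert, L. D'Antoni, T. Reps. Exact and approximate methods for proving unrealizability of syntax-guided synthesis problems. PLDI 2020.
12. M. Karr. Affine relationships among variables of a program. *Acta Informatica* 6, 1976.
13. J. Kim, L. D'Antoni, T. Reps. Unrealizability logic. POPL 2023. arXiv:2211.07117.
14. J. Kim, S. Nagy, T. Reps, L. D'Antoni. Semantics of sets of programs. arXiv:2410.16102.
15. P. Krogmeier, U. Mathur, A. Murali, P. Madhusudan, M. Viswanathan. Decidable synthesis of programs with uninterpreted functions. CAV 2020.
16. T. Y. Lam. *A First Course in Noncommutative Rings.* 2001.
17. J. Leroux, G. Sutre. On flatness for 2-dimensional vector addition systems with states. CONCUR 2004.
18. M. Müller-Olm, H. Seidl. Precise interprocedural analysis through linear algebra. POPL 2004.
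19. S. Nagy, J. Kim, T. Reps, L. D'Antoni. Automating unrealizability logic: Hoare-style proof synthesis for infinite sets of programs. OOPSLA 2024.
20. K. Nosan, A. Pouly, S. Schmitz, M. Shirmohammadi, J. Worrell. On the computation of the Zariski closure of finitely generated groups of matrices. ISSAC 2022.
21. J. Okniński. *Semigroups of Matrices.* 1998.

## A Proofs

### A.1 Tools

Besides elementary algebraic geometry and group theory, we use the following results.

- **(F1)** A subgroup of $GL_D(\mathbb C)$ of exponent dividing $N$ has order at most $N^{D^3}$ (Burnside; [16, §9]).
- **(F2)** A finite subgroup of $GL_r(\mathbb C)$ has an abelian normal subgroup of index at most a computable $J(r)$ (Jordan; [4, §36]).
- **(F3)** A complex linear algebraic group has a finite subgroup that meets every component [2, Lemme 5.11].
- **(F4)** The closure of a finitely generated matrix group over an explicitly given, finitely generated extension of $\mathbb Q$ is computable [5, §3].
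- **(F5)** Closed subschemes of projective space with a fixed Hilbert polynomial are parametrized by a projective scheme with a flat universal family [8].

*Bounded* means at most a computable function of $d$.

We often use the *triangle principle*. If rows $\lambda_1,\dots,\lambda_h$ and columns $\gamma_1,\dots,\gamma_h$ of dimension $D$ satisfy $\lambda_i\gamma_i\ne0$, and $\lambda_j\gamma_i=0$ for $i<j$, then $h\le D$. Recall also that the exterior power $\wedge^r$ is multiplicative. It has rank one on matrices of rank $r$ and vanishes on those of smaller rank.

For a matrix $A$, write $O(A)=\{A^{Nl}:l\ge1\}$.

**Lemma A.1.** *For rational $A$ of size at most $d$, the set $O(A)$ is irreducible. Every tile is irreducible. If an occurrence of a path $b$ in a pattern is replaced by a pattern whose tile contains $M(b)$, the new tile contains the old one.*

*Proof.* The eigenvalues of $A$ generate a field of degree at most $d!$, whose roots of unity have order dividing $N$. So the group $\Lambda$ generated by the $N$th powers of the nonzero eigenvalues is torsion-free.

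Since $N\ge d$, the entries of $A^{Nl}$ are linear combinations of the sequences $l^a\lambda^l$ with $\lambda\in\Lambda$. These sequences are linearly independent, so they span a ring isomorphic to the domain $\mathbb C[X][\Lambda]$. The ideal of $O(A)$ is the kernel of a homomorphism into this ring, and is therefore prime.

For tiles, use induction on the pattern. Products of irreducible sets are irreducible. Suppose that $X$ is an irreducible set of rational matrices and $\bigcup_{A\in X}O(A)\subseteq Z_1\cup Z_2$, with $Z_1,Z_2$ closed. The two closed sets $\{A:O(A)\subseteq Z_i\}$ cover $X$, so one of them contains $X$.

The last claim follows from continuity of products and powers. ∎

**Lemma A.2 (Short Witnesses).** *Let $f$ be a polynomial of degree at most $\delta$ on complex $d\times d$ matrices.*

*(a) In a graph with complex labels, suppose that $f(M(\pi))\neq0$ for some path between two given vertices. Then this holds for such a path that visits each vertex at most $\binom{d^2+\delta}{\delta}$ times.*

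*(b) If $f$ is not identically zero on $T(\sigma)$, then it is nonzero on an instance whose exponents are at most a computable function of $d$, $\delta$, and the number of stars.*

*Proof.* (a) Take a shortest such path and fix a vertex. Let $A_i$ and $B_i$ be the matrices of the prefix and suffix at its $i$th visit. Put $f_j(X)=f(XB_j)$. Then $f_i(A_i)\ne0$, and $f_j(A_i)=0$ for $i<j$ by minimality. Apply the triangle principle in the space of polynomials of degree at most $\delta$.

(b) Start from any instance on which $f$ is nonzero, and use induction. For a concatenation, treat one factor at a time with the others fixed, which does not raise the degree. For a star, suppose $f(A^{Nl})\ne0$. Part (a), applied to a single loop $A^N$ and the polynomial $f(A^NX)$, bounds $l$. Then apply the induction hypothesis to $f(X^{Nl})$. ∎

**Lemma A.3 (Groups).** *Let $e=PQ$, where $P$ and $Q$ are rational of sizes $d\times r$ and $r\times d$, with $1\le r\le d$. Let $Y$ be a set of rational matrices $y$ with $QyP$ invertible. Let $\mathbf G\subseteq GL_r(\mathbb C)$ be the closure of the group that these $QyP$ generate.*

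*Then $P\mathbf GQ$ is covered by boundedly many sets $\overline{T(\theta)e}$. Each $\theta$ is a pattern over the letters $ey$, $y\in Y$, with boundedly many stars and occurrences of letters.*

*Proof.* A *word* will mean a product of the matrices $QyP$ and their inverses. A closed subsemigroup of $GL_r$ is a group. So by Lemma A.1, the closure $\mathbf C(w)$ of $O(w)$ in $GL_r$ is a connected group.

Let $\mathbf H_j$ be the closed group generated by the $\mathbf C(w)$ with $|w|\le j$. Append such factors to a product for as long as its closure grows. Each step raises the dimension, so
$$\mathbf H_j=\overline{\mathbf C(w_1)\cdots\mathbf C(w_q)},\qquad q\le r^2,\quad |w_i|\le j. \tag{2}$$
In particular, $\mathbf H_j$ is connected.

*Step 1: $\mathbf H_j$ is the identity component $\mathbf G^\circ$ for a bounded $j$.* Let $c=\max\{\binom{d^4+N}{N},\,2N^{d^6}\}$. By dimension, $\mathbf H_j=\mathbf H_{j+2}$ for some $c\le j\le c+2r^2$. This group $\mathbf H$ is stable under conjugation by generators, so it is normal in $\mathbf G$.

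Consider the adjoint action on the Lie algebra of $\mathbf G/\mathbf H$, which has dimension at most $d^2$. Words of length at most $c$ have $w^N\in\mathbf H$, so they satisfy $\mathrm{Ad}(w)^N=1$. By Lemma A.2(a), all words do. By (F1), the words that act trivially form a subgroup of index at most $N^{d^6}$. By Schreier's lemma, this subgroup is generated by words of length at most $c$.

Its image $\Gamma$ in $\mathbf G/\mathbf H$ is therefore generated by elements of order dividing $N$. Also, $\Gamma$ centralizes $\mathbf G^\circ/\mathbf H$, so its center has some finite index $h$. The transfer $g\mapsto g^h$ is a homomorphism into the center, and hence $g^{hN}=1$ on $\Gamma$.

This identity passes to the closure of $\Gamma$, which contains $\mathbf G^\circ/\mathbf H$. By (F1) this connected group is finite, so $\mathbf H=\mathbf G^\circ$.

*Step 2: $\mathbf G/\mathbf G^\circ$ has bounded order.* Every component contains a word $w$, and $w^N\in\mathbf G^\circ$. So the quotient has exponent dividing $N$. By (F3) it is a quotient of a finite subgroup of $GL_r(\mathbb C)$. A finite abelian subgroup of $GL_r(\mathbb C)$ can be generated by $r$ elements, so (F2) bounds the order by $J(r)N^r$. Every component thus contains a word $u$ of bounded length.

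*Step 3: patterns.* By (2), boundedly many tiles $T(uw_1^\sharp\cdots w_q^\sharp)$ cover $\mathbf G$. Replace each inverse letter $g^{-1}$ by $g^{N-1}g^\sharp$, whose tile contains it. Then replace each letter $QyP$ by $ey$ to obtain $\theta$. Since $(ey)P=P(QyP)$, corresponding instances $g$ and $g'$ satisfy $PgQ=g'e$. Taking closures finishes the proof. ∎

**Lemma A.4 (Powers).** *Given a closed set $V$ and a square matrix $A$ of polynomials, both defined over $\mathbb Q$, one can compute the closure of $\{(v,A(v)^l):v\in V,\ l\ge1\}$.*

*Proof.* We may assume that $V$ is irreducible over $\mathbb Q$, with function field $K$ and generic point $\bar v$. A rational polynomial $f$ vanishes on the set iff $f(\bar v,X)$ vanishes on all powers of $A(\bar v)$.

Over $K$, split $A(\bar v)$ into a nilpotent and an invertible block. The nilpotent block affects only finitely many powers. The remaining powers of the invertible block are dense in the group that it generates. So (F4) gives the ideal of all powers in $K[X]$. Contract this ideal to $\mathbb Q[v,X]$ by Gröbner bases. ∎

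### A.2 Proof of Theorem 4.4

The *rank* of a path is the rank of its matrix. We use downward induction on the rank $r$ of $\pi$. There are only $d+1$ stages, so it suffices that each stage preserve boundedness. Empty paths are their own patterns. Discard all edges that are not on $\pi$.

Cut $\pi=b_1\cdots b_s\,t$ greedily, where each *block* $b_i$ is the shortest nonempty prefix of the remainder that has rank $r$. The tail $t$ is empty or has rank above $r$, and the same is true of each block without its last edge. By induction, each block and the tail have patterns on their own edges, with bounded stars and load.

If $r=0$, take the pattern of $b_1$ followed by a simple path to the end of $\pi$. From now on, let $r\ge1$.

Put $\rho=\binom dr$ and $\hat y=\wedge^rM(y)$. Write $\hat b_i=\gamma_i\lambda_i$, a column times a row. Write $i\to j$ if some path $y$ from the end of $b_i$ to the start of $b_j$ has $\lambda_i\hat y\gamma_j\ne0$. Equivalently, $b_iyb_j$ has rank $r$.

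This relation is transitive, since witnesses $y$ for $i\to j$ and $y'$ for $j\to l$ combine into $yb_jy'$. Also $i\to i+1$. Call $i$ *recurrent* if $i\to i$. The classes of mutually reachable recurrent indices are then intervals. Divide the blocks into *segments*, each a recurrent class or a single non-recurrent block.

*Step 1: each segment has a pattern with bounded stars and load.* Only recurrent classes need an argument. Renumber the class as $b_1,\dots,b_h$. Choose witnesses $\alpha_i$ for $1\to i$ and $\beta_i$ for $i\to1$. By Lemma A.2(a), they can be taken of bounded load.

Take rational rank factorizations $M(b_i)=P_iQ_i$. The $r\times r$ matrices
$$A_i=Q_1M(\alpha_i)P_i,\qquad B_i=Q_iM(\beta_i)P_1,\qquad U_i=Q_iP_{i+1}$$
are invertible. For a witness $y$ of $1\to1$, put $[y]=Q_1M(y)P_1$. Then
$$[\alpha_1]=A_1,\qquad[\alpha_ib_i\beta_i]=A_iB_i,\qquad[\alpha_ib_ib_{i+1}\beta_{i+1}]=A_iU_iB_{i+1}. \tag{3}$$
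The group generated by these matrices contains every $A_iU_iA_{i+1}^{-1}$. It therefore contains $g=U_1\cdots U_{h-1}A_h^{-1}$. Moreover,
$$M(b_1\cdots b_h)=P_1U_1\cdots U_{h-1}Q_h=(P_1gQ_1)\,M(\alpha_hb_h).$$

By Lemma A.3, this matrix lies in $T(\theta\,b_1\alpha_hb_h)$. Here $\theta$ has boundedly many stars and boundedly many cycles $b_1y$, with $y$ among the paths in (3). Replace each block by its pattern, using Lemma A.1. The result has bounded stars and load. Each of its edges lies on some path $\alpha_ib_i\beta_i$, which witnesses $1\to1$.

*Step 2: each edge occurs in boundedly many of these patterns.* Return to the original numbering, and fix an edge $\varepsilon$.

Consider a recurrent class whose pattern uses $\varepsilon$, and let $i$ be its first index. Take a witness of $i\to i$ through $\varepsilon$, and split it as $y_i'y_i''$ at the source of $\varepsilon$. The row $\lambda_i\hat y_i'$ and the column $\hat y_i''\gamma_i$ have nonzero product. For first indices $i<j$ of two such classes, row $j$ times column $i$ is zero, since otherwise $j\to i$. So there are at most $\rho$ such classes.

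Next, list the non-recurrent indices $1<i<s$ whose blocks contain $\varepsilon$, and keep every other one, starting with the first. Split $b_i=b_i'b_i''$ at the source of $\varepsilon$. The row $\lambda_{i-1}\hat b_i'$ and the column $\hat b_i''\gamma_{i+1}$ have nonzero product.

For kept indices $i<j$, a nonzero product of row $j$ and column $i$ would give $j-1\to i+1$. Every index strictly between $i$ and $j$ would then be recurrent, although a discarded non-recurrent index lies there. So at most $\rho$ indices are kept, and at most $2\rho+2$ non-recurrent blocks contain $\varepsilon$.

Concatenate the patterns of the segments and the tail into $\sigma=\sigma_1\cdots\sigma_q$. This pattern has bounded load, and $M(\pi)\in T(\sigma)$. Each $\sigma_i$ has boundedly many stars, but $q$ may be large.

*Step 3: at most $d^2$ factors need stars.* Let $\delta=\dim T(\sigma)\le d^2$. In characteristic zero, the multiplication map on $\prod_iT(\sigma_i)$ has a differential of rank $\delta$ at some smooth point $(a_1,\dots,a_q)$. Choose $\delta$ tangent vectors with independent images, each tangent to a single factor. Let $K$ be the set of these factors.

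Keep these vectors and the $a_i$ with $i\in K$ fixed. A $\delta\times\delta$ minor that witnesses independence is then a polynomial in the other $a_i$, of degree at most $\delta$ in each. By Lemma A.2(b), we can replace these $a_i$ one at a time by instances of $\sigma_i$ with bounded exponents, keeping the minor nonzero.

Let $\sigma'$ be $\sigma$ with these instances in place of the $\sigma_i$ with $i\notin K$. It has boundedly many stars, and the load has grown by a bounded factor. We have $T(\sigma')\subseteq T(\sigma)$, and the minor gives $\dim T(\sigma')\ge\delta$. Since $T(\sigma)$ is irreducible, the two tiles are equal. ∎

### A.3 Computing Parameters

**Lemma A.5.** *Given finitely many vectors in $\mathbb Q^D$ and finitely many rational multilinear operations on $\mathbb Q^D$, one can compute the closure $V$ of the set that they generate.*

*Proof.* Let $X_0$ be the set of given row vectors, and let $Y_0$ contain only the identity matrix. Define closed sets as follows.

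- $X_{t+1}$ is the closure of $X_tY_t$ together with all $f(X_t,\dots,X_t)$.
- $Y_{t+1}$ is the closure of $Y_tY_t$, all powers of members of $Y_t$, and all linear maps obtained by fixing all but one argument of an operation $f$ in $X_t$.

These sets are computable by Lemma A.4. By induction, $X_t\subseteq V$ and $VY_t\subseteq V$. Stop when $X_t$ is closed under the operations, at which point $X_t=V$. For termination, it suffices to show that some $X_t$ contains all generated vectors.

Let $S$ be the monoid of rational matrices in $\bigcup_tY_t$. For each $r\ge1$, choose finitely many rank-$r$ elements of $S$ whose $r$th exterior powers span those of all rank-$r$ elements. For a chosen $e$ with rank factorization $PQ$, let $\mathbf G_e$ be the closed group generated by the invertible $QyP$ with $y\in S$. By Lemma A.3 in dimension $D$, a single $Y_{t_0}$ contains all the sets $P\mathbf G_eQ$.

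*Claim.* Let $h=4(2^D+2)$ and $L=h^{D+1}$. In any product of $L$ elements of $S$, some factor of length at least two can be replaced by a rational element of $Y_{t_0}$ without changing the product.

Cut the product into $h$ equal parts. If one part has larger rank than the whole, repeat inside that part. After at most $D$ descents, we have $h$ consecutive parts with the same rank $r$ as their product. If $r=0$, replace all but the first by the identity.

Otherwise, group the parts in fours as $B_1,B_2,\dots$, and write $\wedge^rB_i=\gamma_i\lambda_i$. Since $\lambda_i\gamma_{i+1}\ne0$, the triangle principle gives $i<j$ with $\lambda_j\gamma_{i+1}\ne0$. Write $B_{i+1}\cdots B_j=abc$, where $a$ is the first part and $c$ the last. Then $b$ has length at least two, and $ca$ has rank $r$.

By the spanning property, $aec$ has rank $r$ for some chosen $e=PQ$. Take rank factorizations $a=P_aQ_a$ and $c=P_cQ_c$, and put
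$$g=(Q_aP)^{-1}(Q_abP_c)(QP_c)^{-1}.$$
Then $a(PgQ)c=abc$. The matrix $u=Q(ca)P$ is invertible, and $Q(cabca)P=ugu$. Hence $g\in\mathbf G_e$, and $PgQ$ can replace $b$. This proves the claim.

Now allow derivation trees to contain unary nodes that apply rational matrices of $Y_{t_0}$. Such a tree of height $i$ has its value in $X_{t_0+i}$. Along a branch, each node acts by a matrix of $S$. By the claim, a smallest tree with a given value has height below $L$. So $X_{t_0+L}$ contains all generated vectors. ∎

**Proof of Lemma 4.6.** Give each star of $\tau$ a *mark*, standing for the vertex where its body starts and ends. A tuple of patterns of shape $\tau$ is then a placement of the marks together with a list of $q$ paths. The endpoints of these paths are prescribed marks, the entry, or the exit.

For small patterns, these paths together use each edge at most $D=mC$ times. Consider their maximal pieces, possibly empty, inside the graph of a substatement. Only one edge enters that graph, so there are at most $q+D$ pieces. Their endpoints are marks or the entry or exit of the substatement.

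A *sort* consists of a statement nonterminal, the set of marks placed inside it, and a list of at most $q+D$ pairs of such endpoints. For each production, create one rule for each way to do the following:

1. Distribute the marks among the two new vertices and the substatements.
2. Choose sorts for the substatements.
3. Write each listed path as a concatenation, with matching endpoints, of new edges and paths listed by the substatements. Each of the latter is used exactly once overall, and each new edge at most $D$ times.

There are finitely many rules. By induction, every derivation describes paths in one marked program. By the cutting above, every tuple of small patterns has a derivation.

Represent a list of path matrices $M_1,\dots,M_h$ by $(1,M_1)\otimes\dots\otimes(1,M_h)$. Since each path of a substatement is used once, the rules for sequences, conditionals, and loops are multilinear in these tensors.

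Give each expression nonterminal its own sort, and represent an expression with coefficient vector $v$ by $(1,v)^{\otimes D}$. Sums, differences, and the permitted products are affine in each operand, so they are multilinear in this representation. An assignment rule has degree at most $D$ in $v$, so it is linear.

Take the direct sum of the spaces of all sorts, and extend the rules by zero. Apply Lemma A.5. Setting the constant coordinate of the start sort to $1$ selects that sort. Projecting to the matrix entries gives $P_\tau$. ∎

### A.4 Assertions and Width

**Proof of Lemma 4.5.** Suppose that $p$ vanishes on the part of the union that comes from small patterns. Fix a program and paths $\pi_i$. The program has finitely many small patterns. By Theorem 4.4, we can classify each index $i$ by a small pattern whose tile contains $M(\pi_i)$. By continuity, this partition witnesses $\Phi_p$. So $\Phi_p$ is path-valid.

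Now suppose that $\Phi_p$ is path-valid. Fix a program and arbitrary entry-to-exit patterns $\sigma_1,\dots,\sigma_m$. Each example is repeated infinitely often, so we can choose paths that make the observations on $I_j$ exactly $R_j(\sigma_j)$.

This set is irreducible, as a polynomial image of a product of irreducible sets. In any finite partition of $I_j$, the observations of some class are therefore dense in it. Hence $p$ vanishes on $\prod_jR_j(\sigma_j)^k$, and so on $W_k$.

Both versions of $W_k$ are closures of sets of rational points, so rational polynomials determine them. This proves the first and third claims. The density argument applied to $\mathit{Ex}_j$ proves the second. ∎

**Proof of Lemma 4.7.** The set $V_k$ is the union of the corresponding sets for the components of $P$. Since $\prod_j\Sigma_j^{t+1}$ is irreducible, we may assume that $P$ is irreducible. Let $K=\mathbb C(P)$.

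Each $f\in F_j$ is a $K$-point of affine space. Let $Y_j\subseteq\mathbb P^\nu_K$ be the reduced closure of these points. By (F5), the $Y_j$ define a rational map from a projective closure of $P$ to a product of Hilbert schemes.

Let $B$ be the closure of the graph of this map. It is an irreducible projective variety with function field $K$, so $\dim B\le t$. It carries flat families $\mathcal Y_j\subseteq B\times\mathbb P^\nu$ with generic fibers $Y_j$. Write $Z_{j,b}$ for the affine part of the fiber of $\mathcal Y_j$ over $b\in B(\mathbb C)$.

The fiber product of $k$ copies of each $\mathcal Y_j$ is flat over $B$, so its generic fiber $\prod_jY_j^k$ is dense in it. The tuples $(f_{jl})$ are in turn dense in that fiber. The projection to $(\mathbb P^\nu)^{mk}$ is closed because $B$ is projective. Its image is therefore the projective closure of $V_k$, which gives
$$V_k=\bigcup_{b\in B(\mathbb C)}\ \prod_jZ_{j,b}^k. \tag{4}$$

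Put $\Sigma=\prod_j\Sigma_j$ and $Z_b=\prod_jZ_{j,b}$. By (4), it suffices to find $b$ with $\Sigma\subseteq Z_b$. Suppose that there is none.

We choose points $a_1,a_2,\dots\in\Sigma$, and let $B_l$ be the closed set of $b$ with $a_1,\dots,a_l\in Z_b$. Given $B_l$, pick a point $b$ on each of its components. As $\Sigma$ is irreducible, some $a_{l+1}\in\Sigma$ lies outside these finitely many $Z_b$. Then $B_{l+1}$ contains no component of $B_l$, so the dimension drops. Thus $B_{t+1}$ is empty. By (4), $(a_1,\dots,a_{t+1})\notin V_{t+1}$, contrary to the hypothesis. ∎

**Proof of Theorem 4.2.** Let $\tau$ range over the finitely many $m$-tuples of shapes with at most $C$ stars each. Choose an input $x$ of $\mathit{Ex}_j$ and exponents for the stars of the $j$th shape. The resulting observation is a polynomial function of the parameters. Let $F_{\tau,j}$ be the set of these functions on $P_\tau$, and define $V_{\tau,k}$ as in Lemma 4.7. Lemmas 4.5 and 4.6, with continuity, give
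$$W_k=\bigcup_\tau V_{\tau,k}. \tag{5}$$

Let $X_j$ be the closure of the inputs of $\mathit{Ex}_j$, computed by projecting $\Sigma_j$. Start from $P_\tau\times\prod_jX_j^k$, and evaluate $k$ copies of each shape from the inside out. Each step appends a matrix coordinate. It is either a product of earlier matrices, or an arbitrary positive power of $A^N$ for an earlier matrix $A$.

Closing the set before a step does not change the closure after it. Each step is computable, the second kind by Lemma A.4. Finally, map to the observations. This computes $V_{\tau,k}$ and hence $W_k$. Its ideal is $J_k$, by Lemma 4.5. ∎

**Proof of Theorem 4.3.** Put $\kappa(n)=(2C+1)d^2$ and $t=\kappa(n)m$. Every $P_\tau$ has dimension at most $t$.

Suppose that there is no certificate of width $t+1$. By Lemma 4.5, $\prod_j\Sigma_j^{t+1}\subseteq W_{t+1}$. By (5) and irreducibility, this product lies in a single $V_{\tau,t+1}$. Lemma 4.7 gives $\prod_j\Sigma_j^k\subseteq W_k$ for all $k$, so there is no certificate of any width.

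The algorithm computes $J_{t+1}$. It returns a generator that does not vanish on $\prod_j\Sigma_j^{t+1}$, if there is one. ∎

### A.5 Proof of Theorem 4.8

Consider a finite automaton with counters $a_1,\dots,a_h$ that can be incremented, reset, or decremented when positive. It is undecidable whether its reachable counter values are bounded [6].

Add a number $a_0$, initially $1$. Follow any path of the control graph, simulating a decrement by $a_0:=a_0a_j;\ a_j:=a_j-1$. Then $a_0\ne0$ exactly when the path is a legal run. Afterwards, double $a_0$ any number of times, choose $j$, set $a_j:=a_0a_j$, and output $(a_0,a_j)$.

All outputs lie on the lines spanned by $(1,v)$, for reachable counter values $v$, and each such line contains infinitely many outputs. Their closure thus contains $(0,1)$ iff the automaton is unbounded.

Use one example with desired output $(0,1)$. Straight-line programs treat all copies of this example alike. So if they produce exactly these outputs, a certificate exists iff the automaton is bounded. With products of variables, a grammar can generate such programs directly. This proves part 1.

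For part 2, write $[pq\mid a]$ for the map $x_p:=x_p+a\,x_q$. Represent $(a_0,\dots,a_h)$ by a program $X$ that computes the product of maps $[p_iq_i\mid a_i]$ on disjoint pairs of variables. Adding a constant to $a_i$ means appending one assignment.

Permutations and nonzero rational scalings of variables are straight-line affine programs. For such a map $B$, the program `twice` $(X;B);B^{-2}$ computes $X\cdot BXB^{-1}$. Call this *doubling along* $B$. Doubling along the sign change of $x_{p_i}$ resets $a_i$ and doubles the other entries. Conjugation by a scaling restores those entries.

For multiplication, let $X=[12\mid a][34\mid b]R$, where $R$ holds the other entries and $x_5,\dots,x_9$ are spare variables.

1. Doubling along the renaming $1\leftrightarrow5$, $2\leftrightarrow6$ gives $[12\mid a][56\mid a][34\mid 2b]R^2$.
2. Doubling along a permutation of $\{3,\dots,9\}$ that renames $5,6,3,4$ to $4,7,8,9$ gives $[12\mid2a][56\mid a][89\mid2b][34\mid2b][47\mid a]R^4$.
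3. Doubling along the sign change of $x_4,x_5,x_8$ cancels the pairs $56$ and $89$. It leaves the commutator of the pairs $34$ and $47$, and gives $[12\mid4a][37\mid-2ab]R^8$.

Conjugation by a scaling and a renaming turns this into $[12\mid a][34\mid ab]R$.

Each operation thus places $X$ in a fixed context, so a grammar with a nonterminal for each control state, and finitely many auxiliary ones, performs the simulation. On the input with all $x_{p_i}=0$ and all $x_{q_i}=1$, the program leaves $a_i$ in $x_{p_i}$. A final assignment copies the chosen $x_{p_j}$ to the second output variable. These programs produce exactly the outputs described above. ∎
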